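# Necessity of Interpolation in Nearest Neighbor Algorithms That Never Lose to a Coin Toss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xing, Song and Cheng showed that mild interpolation lowers the risk constant of the $k$-nearest neighbor ($k$-NN) algorithm. Bounded weights lower it further, so that gain is not specific to interpolation. We exhibit a guarantee that is. Call a weight profile *safe* if its classification error is at most $1/2+o(1)$, uniformly over all regression functions. In dimension $d\ge3$, $k$-NN and all the mildly interpolated rules are as unsafe as possible: their worst-case error tends to one. We prove that a safe profile exists if and only if $d\le4$, and that for $d\ge2$ every safe profile interpolates. For $d\ge3$, the interpolation levels compatible with safety are exactly $d-2\le\gamma\le d/2$. We also characterize, in every dimension, the profiles whose probability estimates are never overconfident. They are resolvent kernels of Lévy processes, and for $d\ge2$ they also interpolate. For $d\le3$, safety is compatible with the minimax rates.

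## 1 Introduction

Local averaging with a singular weight function is among the simplest ways to fit noisy data exactly and still generalize. The construction goes back to Shepard [2]. It can be consistent [3] and minimax rate optimal [4, 5]. Xing, Song and Cheng [1] computed the risk constant of the interpolated nearest neighbor algorithm (interpolated-NN), whose weights are proportional to $\text{distance}^{-\gamma}$, for $\gamma<d/3$. They found that a small positive $\gamma$ strictly improves on $k$-NN. They also noted that Samworth's optimally weighted rule (OWNN) [6] is better still, and OWNN does not interpolate. Later studies have documented costs of interpolation, including inconsistency for a badly chosen exponent [7] and loss of adversarial robustness [8].

This leaves open whether interpolating weights provide anything that bounded weights cannot. The expansions in [1, 6] assume that the regression function is nearly constant on each neighborhood. We drop this assumption, so that $k$ may be badly matched to the labels, and ask for the least one could expect:

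*Which weighting schemes are never worse than a coin toss?*

We call such schemes safe. We also ask which schemes never overstate their own accuracy, and call these conservative. The answers are as follows, where level $\gamma$ means that the weight grows like $\text{distance}^{-\gamma}$ near zero.

| Dimension | Safe weights | Conservative weights |
|---|---|---|
| $d=1$ | may be bounded | may be bounded |
| $d=2$ | must interpolate; a logarithmic singularity suffices | the same |
| $d=3$ | must interpolate; levels $1\le\gamma\le3/2$ | must interpolate; levels $1\le\gamma<3$ |
| $d=4$ | must interpolate; level $\gamma=2$ only | must interpolate; levels $2\le\gamma<4$ |
| $d\ge5$ | do not exist | must interpolate; levels $d-2\le\gamma<d$ |

Two obstructions produce the window $d-2\le\gamma\le d/2$. If the singularity is weaker than that of the Newtonian potential, labels that oscillate on the scale of the whole neighborhood reverse the vote. If it is stronger than $\text{distance}^{-d/2}$, the few closest points decide near ties, and labels that oscillate on the scale of these points reverse the vote. The window closes after dimension four.

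For a fixed distribution, $k$-NN is consistent [9], so the bad labelings must change with the sample size, as in Devroye's lower bound [10]. That bound shows that no rule can guarantee an error below $1/2$, even without label noise. Our question is which nearest neighbor rules can guarantee $1/2$.

Performance below chance is known as anti-learning and has been analyzed for special high-dimensional configurations [11]. Bleakley and Ramdas [12] give an example for 1-NN with one observation per class. Barzilai, Kornowski and Shamir [7] obtain a constant lower bound on the error of untruncated power weights with $\gamma<d$. The $k$-NN smoother is also known to be unstable under boosting, for spectral reasons related to our Theorem 3.1 [13]. We know of no earlier result that determines when distance weighting avoids anti-learning, or that derives interpolation from this requirement.

The analytic tools come from potential theory. Lemma A.3 is a form of Kato's inequality [14], and its converse is closely related to complete accretivity and the maximum principle [15, 16]. Lemma A.4 is an elementary version of the fact that dissipative convolution operators have order at most two [17]. The obstruction for $\gamma>d/2$ adapts an idea of Schoenberg [18]. Our contribution is the statistical theory, which has to handle hard thresholding, sampling noise and a random bandwidth.

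The necessity statements concern a fixed weight profile, as in [1, 4]. We make no such claim for weights whose shape changes with the sample size, or for procedures that use a validation sample.

Section 2 defines the algorithms. Section 3 studies the worst-case error, and Section 4 studies overconfidence. Section 5 concludes, and the proofs are in the appendices.

## 2 Weight Profiles in Nearest Neighbor Algorithms

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\{0,1\}$, with $\eta(x)=P(Y=1\mid X=x)$. For a test point $x$, let $R_1\le\dots\le R_n$ be its Euclidean distances to the training points, and let $Y^1,\dots,Y^n$ be the corresponding labels.

A *profile* is a nonincreasing function $\phi:(0,\infty)\to[0,\infty)$ such that $K(u)=\phi(\|u\|)$ has integral one over $\mathbb R^d$. It defines

$$
\widehat\eta(x)=\sum_{i=1}^nW_iY^i,\qquad W_i=\frac{\phi(R_i/R_{k+1})}{\sum_{j=1}^n\phi(R_j/R_{k+1})},\qquad \widehat g(x)=1\{\widehat\eta(x)>1/2\},
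$$

with $\widehat\eta(x)=1/2$ if the denominator vanishes. We use three terms.

- The profile is *local* if $\phi=0$ on $[1,\infty)$, so that only the $k$ nearest neighbors vote.
- It *interpolates* if $\phi(0+)=\infty$. In that case $\widehat\eta(x)\to Y_i$ as $x\to X_i$.
- It has *level* $\gamma$ if $\phi(t)\asymp t^{-\gamma}$ as $t\to0$.

The interpolated-NN of [1] has $\phi(t)\propto t^{-\gamma}1\{t<1\}$, and $\gamma=0$ gives $k$-NN.

We consider the actual error, the error that the algorithm itself reports, and the worst-case error:

$$
\mathrm{Err}=P(\widehat g(X)\ne Y),\qquad \mathrm{Rep}=\mathbb E\min\{\widehat\eta(X),1-\widehat\eta(X)\},\qquad \mathrm{Worst}(k,n,\phi)=\sup_\eta\mathrm{Err}.
$$

Expectations are over both training and test data. The supremum is over all Borel functions $\eta:\mathbb R^d\to[0,1]$, with the law $P_X$ of $X$ held fixed.

## 3 Worst-Case Error of Interpolated-NN

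### 3.1 Model Setup

Two assumptions are in force throughout.

- **A.1** $X$ has a bounded density $f$, which is positive and twice continuously differentiable on an open set $\Omega$ with $P_X(\Omega)=1$.
- **A.2** Limits are taken along sequences of pairs $(k,n)$ with $k\to\infty$ and $k/n\to0$.

Assumption A.1 covers uniform and Gaussian designs, among others. Assumption A.2 is the usual condition for consistency. Nothing is assumed about $\eta$.

The choice $\eta\equiv1/2$ shows that $\mathrm{Worst}\ge1/2$. We call $\phi$ **safe** if $\mathrm{Worst}(k,n,\phi)\to1/2$ along every sequence in A.2. Every result below, positive or negative, holds for each $f$ satisfying A.1.

### 3.2 Failure of Mild Interpolation

**Theorem 3.1.** *Let $d\ge2$. Suppose that $\phi(t)\propto t^{-\gamma}1\{t<1\}$ with $0\le\gamma<(d-1)/2$, or that $\phi(t)\propto(1-t^2)_+$. Then $\mathrm{Worst}(k,n,\phi)\to1$, even if $\eta$ is restricted to take values in $\{0,1\}$.*

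For $d\ge3$ this covers the whole range $\gamma<d/3$ of [1]. The second profile is the limiting shape of the OWNN weights. The bad labelings are stripes whose width is a fixed fraction of the neighborhood radius.

### 3.3 Main Theorem

Write $\widetilde K$ for the Fourier transform of $K$, and $g_\tau$ for the $N(0,2\tau I_d)$ density. The Bessel kernel of order $s>0$ is

$$
G_s=\frac1{\Gamma(s/2)}\int_0^\infty\tau^{s/2-1}e^{-\tau}g_\tau\,d\tau,\qquad \widetilde G_s(\xi)=(1+\|\xi\|^2)^{-s/2}. \tag{3.1}
$$

We identify radial functions with functions of the radius. The kernel $G_s$ is decreasing, smooth away from zero, and decays exponentially with all its derivatives. As $t\to0$, it is of order $t^{s-d}$ if $s<d$, of order $\log(1/t)$ if $s=d$, and bounded if $s>d$ [19, Ch. V]. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

**Theorem 3.2.**

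*(a) If $d\ge2$ and $\phi$ is safe, then $\limsup_{t\to0}\phi(t)/G_2(t)>0$. In particular, $\phi$ interpolates.*

*(b) If $d\ge3$ and $\limsup_{t\to0}t^\gamma\phi(t)=\infty$ for some $\gamma>d/2$, then $\phi$ is not safe.*

*(c) Let $d/2\le s\le2$ and $0<\epsilon<1$. For $L\ge L_0(d,s,\epsilon,\chi)$, the local profile $\phi(t)\propto\chi(t)G_s(Lt)$ satisfies*

$$
\tfrac12-\mathrm{Err}\ \ge\ (1-\epsilon)\big(\tfrac12-\mathrm{Rep}\big)-o(1), \tag{3.2}
$$

*uniformly in $\eta$. In particular, it is safe.*

**Corollary 3.3.** *A safe profile exists if and only if $d\le4$. For $d\ge3$, a safe profile of level $\gamma$ exists if and only if $d-2\le\gamma\le d/2$.*

Indeed, for $d\ge5$ the conclusion of (a) implies the hypothesis of (b) for any $\gamma\in(d/2,d-2)$. The restrictions on the level follow from (a) and (b). Existence follows from (c), with $s=d-\gamma$ when a level is prescribed.

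In $d=3$, a safe rule is given by $\phi(t)\propto\chi(t)e^{-Lt}/t$, which is inverse distance weighting with an exponential taper. By (3.2), its advantage over a coin is at least nearly the advantage it reports. The reported advantage can be estimated from unlabeled test points.

We now describe the main steps of the proof. Put $m=2\eta-1$. After rescaling, the vote approximates $K*m$. Testing safety on $m\propto\cos\theta+B\cos3\theta$ forces $\widetilde K(3\rho)\ge\widetilde K(\rho)/9$. Thus $\widetilde K$ decays at most quadratically, which gives (a). For (b), we randomize $\eta$ on the scale $n^{-1/d}$ and show that the influence of one label on the vote is not a positive definite kernel.

Part (c) needs more than a law of large numbers, because $K*m$ can be tiny on a large set where $m$ is not. On that set the prediction is determined by sampling noise and by variation of the bandwidth. Two observations handle these effects.

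1. When $s\ge d/2$, the noise replaces the sign function by a nondecreasing Gaussian response, and Kato's inequality holds for every nondecreasing response.
2. After a suitable normalization, a change of bandwidth leaves the leading singularity of $G_s$ unchanged. Its effect on the vote is then small in $C^2$ and can be absorbed into $m$.

### 3.4 Rate of Convergence

In low dimension, safety does not slow convergence under the smoothness and margin conditions used in [1]. Let $\mathrm{MSE}=\mathbb E(\widehat\eta(X)-\eta(X))^2$, and let Regret be Err minus the Bayes error.

**Proposition 3.4.** *Let $d\le3$, and take the profile of Theorem 3.2(c) with $s=2$. Suppose that the support $\mathcal X$ is compact and that $P_X(B(x,r))\ge cr^d$ for $x\in\mathcal X$ and $r\le\operatorname{diam}\mathcal X$. Suppose also that $\eta$ is $\alpha$-Hölder with $\alpha\le1$, and that $P(|\eta(X)-1/2|\le t)\le Ct^\beta$ with $\beta<2$. Then for $k\asymp n^{2\alpha/(2\alpha+d)}$,*

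$$
\mathrm{MSE}=O\big(n^{-2\alpha/(2\alpha+d)}\big),\qquad \mathrm{Regret}=O\big(n^{-\alpha(1+\beta)/(2\alpha+d)}\big).
$$

These are the usual minimax rates; for the second, see [20] when $\alpha\beta\le d$.

## 4 Quantification of Overconfidence

### 4.1 Conservative Profiles

A probability forecast is overconfident if its high values are too high and its low values are too low. We measure this by

$$
\mathrm{OC}(k,n,\phi)=\sup_\eta\sup_\Psi\ \mathbb E\big[(\widehat\eta(X)-Y)\,\Psi(\widehat\eta(X))\big],
$$

where $\Psi:\mathbb R\to[-1,1]$ ranges over nondecreasing 1-Lipschitz functions. We call $\phi$ **conservative** if $\mathrm{OC}\to0$ along every sequence in A.2.

To interpret this, write a smooth proper loss as $H(p)+(y-p)H'(p)$ with $H\in C^2[0,1]$ concave, and take $\Psi$ proportional to $-H'$. For a conservative profile, the actual loss is at most the reported loss $\mathbb EH(\widehat\eta(X))$ plus $o(1)$. By Jensen's inequality and the choices $\Psi\equiv\pm1$, it is also at most $H(\mathbb EY)+o(1)$. Here $H(\mathbb EY)$ is the loss of the best constant forecast.

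Call a continuous function $\psi:\mathbb R^d\to\mathbb R$ a *Lévy exponent* if $e^{-t\psi}$ is a characteristic function for every $t>0$.

**Theorem 4.1.** *In every dimension, $\phi$ is conservative if and only if $\widetilde K=1/(1+\psi)$ for some Lévy exponent $\psi$. If $d\ge2$, every conservative profile satisfies $\limsup_{t\to0}\phi(t)/G_2(t)>0$, and hence interpolates.*

Thus $K$ must be the density of a Lévy process stopped at an independent exponential time. The function $(1+\|\xi\|^2)^{s/2}-1$ is a Lévy exponent for $0<s\le2$, by subordination of Brownian motion [16]. Since an integrable profile has level below $d$, we obtain the following.

**Corollary 4.2.** *The profiles $G_s$ with $0<s\le2$ are conservative. For $d\ge3$, a conservative profile of level $\gamma$ exists if and only if $d-2\le\gamma<d$.*

An interpolating forecast claims certainty at every training point, so one might expect interpolation to cause overconfidence. For $d\ge2$, the theorem shows that every profile that does not interpolate is overconfident for some labelings.

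### 4.2 Effect of Randomizing Near Ties

Let $\mathrm{Err}_\delta$ be the error of the classifier $1\{\widehat\eta(X)+\delta U>1/2\}$, where $U$ is independent and uniform on $[-1,1]$.

**Corollary 4.3.** *For $0<\delta\le1$,*

$$
\mathrm{Err}_\delta\le\mathrm{Rep}+\delta+\mathrm{OC}/\delta,\qquad \mathrm{Rep}\le\min\{P(Y=0),P(Y=1)\}+\mathrm{OC}.
$$

If $\delta\to0$ slowly, a conservative profile is therefore asymptotically no worse than predicting the majority class, in any dimension. So a vanishing amount of randomization removes the obstruction in Theorem 3.2(b). It does not affect Theorem 3.1 or Theorem 3.2(a), since the limiting vote in their proofs is nonzero almost everywhere.

### 4.3 Cost in the Multiplicative Constant

Let $v_d$ be the volume of the unit ball. The performance ratio of [1], which compares optimally tuned rules with $k$-NN on smooth problems, can be written as

$$
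\mathrm{PR}'(d,\phi)=\Big\{v_d\int K^2\cdot\Big(\frac{d+2}{d}\int\|u\|^2K(u)\,du\Big)^{d/2}\Big\}^{4/(d+4)}.
$$

We take this formula as the definition for a general profile.

**Proposition 4.4.** *For $d\le3$, the minimum of $\mathrm{PR}'$ over conservative profiles is*

$$
\Big\{\frac{\Gamma(2-d/2)}{\Gamma(1+d/2)}\Big(\frac{d+2}2\Big)^{d/2}\Big\}^{4/(d+4)},
$$

*and it is attained exactly by the dilations of $G_2$. For $d\ge4$, every safe or conservative profile has $\int K^2=\infty$ and $k\,\mathbb E\sum_iW_i^2\to\infty$.*

The minima are approximately $1.18$, $1.59$ and $2.59$ for $d=1,2,3$. From dimension four on, either guarantee is incompatible with the usual variance of order $1/k$.

## 5 Conclusion

Mild interpolation improves a risk constant, but bounded weights can do the same. Interpolation of Newtonian strength gives guarantees that no bounded profile has when $d\ge2$. Suitable profiles are never overconfident, and up to dimension four suitable profiles never lose to a coin.

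We have not decided whether levels $\gamma\in(1,2)$ can be safe in the plane, or whether profiles that change with $n$ can be safe when $d\ge5$. Our $o(1)$ terms depend on $f$, and we give no rate for them.

## References

[1] Y. Xing, Q. Song and G. Cheng. Benefit of interpolation in nearest neighbor algorithms. arXiv:2202.11817, 2022.

[2] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. *Proc. ACM National Conference*, 1968.

[3] L. Devroye, L. Györfi and A. Krzyżak. The Hilbert kernel regression estimate. *J. Multivariate Anal.* 65, 1998.

[4] M. Belkin, D. Hsu and P. Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. *NeurIPS*, 2018.

[5] M. Belkin, A. Rakhlin and A. Tsybakov. Does data interpolation contradict statistical optimality? *AISTATS*, 2019.

[6] R. Samworth. Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2012.

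[7] D. Barzilai, G. Kornowski and O. Shamir. Beyond benign overfitting in Nadaraya–Watson interpolators. arXiv:2502.07480, 2025.

[8] J. Peng and Y. Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

[9] C. Stone. Consistent nonparametric regression. *Ann. Statist.* 5, 1977.

[10] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Anal. Mach. Intell.* 4, 1982.

[11] A. Kowalczyk and O. Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. *ALT*, 2005.

[12] K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.

[13] P.-A. Cornillon, N. Hengartner and E. Matzner-Løber. Recursive bias estimation and $L_2$ boosting. Preprint, 2008.

[14] T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.* 13, 1972.

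[15] P. Bénilan and M. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*, Dekker, 1991.

[16] C. Berg and G. Forst. *Potential Theory on Locally Compact Abelian Groups*. Springer, 1975.

[17] J. Faraut. Semi-groupes de mesures complexes et calcul symbolique sur les générateurs infinitésimaux de semi-groupes d'opérateurs. *Ann. Inst. Fourier* 20, 1970.

[18] I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[19] E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton, 1970.

[20] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

## Appendix A. Preliminary Lemmas

Write $m=2\eta-1$, $\widehat m=2\widehat\eta-1$ and $S_i=2Y_i-1$. Let $\operatorname{sg}(v)=1$ for $v>0$ and $\operatorname{sg}(v)=-1$ otherwise. Then

$$
1-2\,\mathrm{Err}=\mathbb E[m(X)\operatorname{sg}\widehat m(X)],\qquad 1-2\,\mathrm{Rep}=\mathbb E|\widehat m(X)|.
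$$

Put $K_h=h^{-d}K(\cdot/h)$ and $h(x)=\{k/(nv_df(x))\}^{1/d}$ for $x\in\Omega$. The number of training points in $B(x,ah(x))$ is binomial with mean $a^dk(1+o(1))$. Hence

$$
R_{k+1}(x)/h(x)\to1\quad\text{in probability, uniformly on compact subsets of }\Omega. \tag{A.1}
$$

This remains true conditionally on the position of one training point.

Tile $\mathbb R^d$ by cubes $Q$ of side $\ell$, where $(k/n)^{1/d}\ll\ell\ll1$. If the center of $Q$ is in $\Omega$, let $h_Q$ be the value of $h$ there and put $F_Q=K_{h_Q}*(m1_Q)$. Let $F=F_Q$ on such cubes and $F=0$ on the others.

In limits of bounded integrals, it suffices to treat cubes that meet a fixed compact set $\Omega_0\subset\Omega$, and then let $P_X(\Omega_0)\to1$. On each such cube, $f$ and $h$ are constant up to a uniform factor $1+o(1)$, and

$$
\int_Q\int_{Q^c}K_{h_Q}(x-y)\,dy\,dx\le|Q|\int K(u)\min\{1,dh_Q\|u\|/\ell\}\,du=o(|Q|). \tag{A.2}
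$$

**Lemma A.1.** *Uniformly in $m$, both $\mathbb E|\widehat m(X)-(K_{h(X)}*m)(X)|$ and $\mathbb E|\widehat m(X)-F(X)|$ tend to zero.*

*Proof.* Fix $x\in\Omega$ and let $m$ depend arbitrarily on $n$. Put $h=h(x)$ and $w_i=K((X_i-x)/h)$. By dominated convergence,

$$
\mathbb E\,\frac{v_d}k\sum_iw_iS_i=\int K(u)\,m(x+hu)\frac{f(x+hu)}{f(x)}\,du=(K_h*m)(x)+o(1).
$$

The terms with $w_i\le T$ contribute variance $O(T/k)$. The other terms contribute $O(\int_{K>T}K)$ in $L^1$. Letting $T\to\infty$ after $n\to\infty$ shows that the sum concentrates at its mean. In the same way, $(v_d/k)\sum_i w_i\to1$ in probability.

If $|R_{k+1}/h-1|\le\delta$, both $w_i$ and the actual weight $\phi(\|X_i-x\|/R_{k+1})$ lie between the weights for the bandwidths $(1\pm\delta)h$. The sum of the gaps between these two weights, multiplied by $v_d/k$, has mean $(1+\delta)^d-(1-\delta)^d+o(1)$. Together with (A.1), this gives $\widehat m(x)-(K_h*m)(x)\to0$ in probability. Bounded convergence proves the first claim.

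The second claim follows from (A.2) and from $\|K_{h(x)}-K_{h_Q}\|_1\to0$, uniformly for $x\in Q$. ∎

Below, "periodic" means periodic under $\Lambda\mathbb Z^d$ for some $\Lambda>0$, and $\langle\cdot\rangle$ denotes the average over a period cell.

**Lemma A.2.** *Let $M:\mathbb R^d\to[-1,1]$ be Borel and periodic. Put $m(x)=M(x/h_Q)$ on each cube $Q$ centered in $\Omega$, and $m=1$ elsewhere. Then $(m(X),\widehat m(X))$ converges in law to $(M(U),(K*M)(U))$, with $U$ uniform on a period cell. If $K*M\ne0$ almost everywhere, then*

$$
1-2\,\mathrm{Err}\to\langle M\operatorname{sg}(K*M)\rangle .
$$

*Proof.* By (A.2), $F_Q$ differs from $(K*M)(\cdot/h_Q)$ by $o(|Q|)$ in $L^1(Q)$. Given $X\in Q$, the law of $X/h_Q$ modulo the lattice tends to the uniform law in total variation, because $\ell/h_Q\to\infty$. Apply Lemma A.1 and the continuous mapping theorem. ∎

**Lemma A.3.** *Let $G$ be a probability density with $\widetilde G=1/(1+\psi)$, where $\psi$ is a Lévy exponent. If $\mu\in L^1$, $V=G*\mu$, and $\Psi$ is bounded, continuous and nondecreasing, then $\int(\mu-V)\Psi(V)\ge0$.*

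*Proof.* For $\lambda>0$, the function $\lambda/(\lambda+\psi)=\int_0^\infty\lambda e^{-\lambda t}e^{-t\psi}dt$ is the transform of a probability measure $P_\lambda$. Comparing transforms gives

$$
P_\lambda*(\mu-V)=\lambda(V-P_\lambda*V).
$$

The function $\Theta(v)=\int_0^v\Psi$ is convex, and $\Theta(V)\in L^1$. By convexity and Jensen's inequality,

$$
(V-P_\lambda*V)\Psi(V)\ge\Theta(V)-\Theta(P_\lambda*V)\ge\Theta(V)-P_\lambda*\Theta(V).
$$

The right side has integral zero, so $\int\{P_\lambda*(\mu-V)\}\Psi(V)\ge0$. As $\lambda\to\infty$, $P_\lambda$ converges weakly to the point mass at zero, and hence $P_\lambda*(\mu-V)\to\mu-V$ in $L^1$. ∎

**Lemma A.4.** *Suppose that $\langle M\operatorname{sg}(K*M)\rangle\ge0$ for every real periodic trigonometric polynomial $M$ with $K*M\not\equiv0$. Then $\widetilde K(\rho)\ge c/(1+\rho^2)$ for some $c>0$. Consequently, $\limsup_{t\to0}\phi(t)/G_2(t)>0$ if $d\ge2$, and $K\notin L^2$ if $d\ge4$.*

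*Proof.* Put $\theta=\rho u_1$. The choice $M=\cos\theta$ shows that $\widetilde K(\rho)\ge0$ for all $\rho$.

Suppose that $\widetilde K(3\rho)<\widetilde K(\rho)/9$. Choose $B>3$ such that $b=B\widetilde K(3\rho)/\widetilde K(\rho)<1/3$, and take $M=\cos\theta+B\cos3\theta$. Then

$$
K*M=\widetilde K(\rho)\cos\theta\,(1-3b+4b\cos^2\theta)
$$

has the sign of $\cos\theta$. Therefore $\langle M\operatorname{sg}(K*M)\rangle=\frac2\pi(1-B/3)<0$, a contradiction.

Thus $\widetilde K(3\rho)\ge\widetilde K(\rho)/9$ for all $\rho$. Choose $\rho_0>0$ such that $\widetilde K\ge1/2$ on $[0,\rho_0]$. Iteration gives $\widetilde K(\rho)\ge\rho_0^2/(18\rho^2)$ for $\rho>\rho_0$, which proves the first claim. Plancherel's theorem gives the last claim.

For $d\ge2$, Parseval's identity gives $\int Kg_\tau\ge c\int G_2g_\tau$, and the right side tends to infinity as $\tau\to0$. If $\phi\le(c/2)G_2$ on some interval $(0,t_0]$, then $\int Kg_\tau\le(c/2)\int G_2g_\tau+\phi(t_0)$, a contradiction. ∎

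## Appendix B. Proof of Theorem 3.1

For the power profile, $\widetilde K(\rho)$ is a positive multiple of

$$
\rho^{\gamma-d}\int_0^\rho t^{d/2-\gamma}J_{d/2-1}(t)\,dt .
$$

For $(1-t^2)_+$, it is a positive multiple of $\rho^{-d/2-1}J_{d/2+1}(\rho)$. The Bessel functions satisfy

$$
J_\nu(t)=\sqrt{2/(\pi t)}\,\{\cos(t-\theta_\nu)+c_\nu t^{-1}\sin(t-\theta_\nu)+O(t^{-2})\}.
$$

In the first case, integrate by parts and use $(d-1)/2-\gamma>0$. In both cases we obtain

$$
\widetilde K(\rho)=c\rho^{-a}\{\sin(\rho-\theta_0)+o(1)\},
$$

with $c>0$, and with $a=(d+1)/2$ or $a=(d+3)/2$ respectively.

Since $a\ge3/2$, convexity gives $\sum_{j=3,5,\dots}j^{-a}\le\frac12\int_2^\infty t^{-3/2}dt<1$. So we can choose a large $\rho$ with $\sin(\rho-\theta_0)=-1$ for which

$$
-\widetilde K(\rho)>\sum_{j=3,5,\dots}|\widetilde K(j\rho)|.
$$

Take $M(u)=\operatorname{sg}\sin(\rho u_1)$. Then

$$
(K*M)(u)=\frac4\pi\sum_{j\text{ odd}}\widetilde K(j\rho)\frac{\sin(j\rho u_1)}j .
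$$

Because $|\sin j\theta|\le j|\sin\theta|$, the term $j=1$ dominates. So $K*M$ is nonzero and has sign $-M$ almost everywhere. Lemma A.2 gives $\mathrm{Err}\to1$ for a sequence of $\{0,1\}$-valued regression functions. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 Part (a)

If $\phi$ is safe, Lemma A.2 applied to $M/\|M\|_\infty$ verifies the hypothesis of Lemma A.4. ∎

### C.2 Part (b)

*Step 1: choice of scales.* Monotonicity gives $v_dt^d\phi(t)\le1$. Hence $\gamma<d$, and $t^\gamma\phi(t)$ is bounded on each interval $[\delta,\infty)$. Taking near-maximizers on these intervals as $\delta\to0$ gives $t_j\to0$ with $\phi(t_j)>0$ and

$$
\phi(t)\le2\phi(t_j)(t/t_j)^{-\gamma}\qquad(t\ge t_j). \tag{C.1}
$$

Fix a closed cube $Q_0\subset\Omega$ and $f_0>0$ such that $f_0\le f\le2f_0$ on a neighborhood of $Q_0$. The constants $C,C_1,C_2$ below depend only on $d,\gamma,f$ and $Q_0$. We shall choose a small $\lambda>0$, then an integer $N\ge2$, then a small $\varepsilon>0$, and finally let $j\to\infty$. Put

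$$
k=\lceil4\lambda v_dt_j^{-d}\rceil,\qquad n=k^2,\qquad\rho=\{\lambda/(nf_0)\}^{1/d}.
$$

For $x\in Q_0$ we have $(t_jh(x)/\rho)^d\in[2,4+o(1)]$. By (A.1), the event

$$
\mathcal G=\{\rho\le t_jR_{k+1}(x)\le2\rho\}
$$

has probability $1-o(1)$, even conditionally on $X_1$.

*Step 2: a random regression function.* Pack $Q_0$, up to a vanishing fraction of its volume, with disjoint cells. Each cell is a row of cubes $B_0,\dots,B_N$ of side $\ell_0=\rho/(2\sqrt d)$. Points in adjacent cubes are within distance $\rho$.

With $e_0,\dots,e_N$ the standard basis of $\mathbb R^{N+1}$, let

$$
\Sigma=N\sum_{a=0}^{N-1}(e_a-e_{a+1})(e_a-e_{a+1})^\top-(e_0-e_N)(e_0-e_N)^\top.
$$

This matrix is positive semidefinite by the Cauchy–Schwarz inequality, and its entries sum to zero. Its only nonzero off-diagonal entries are $-N$ at adjacent indices and $1$ at $(0,N)$ and $(N,0)$.

Let $\zeta$ be $\Sigma^{1/2}$ times a vector of independent fair signs, and let $z$ be a bound on its coordinates. Draw an independent copy of $\zeta$ for each cell. Set $m=\varepsilon\zeta_a$ on $B_a$, and $m=0$ outside the cells. Each cell $\mathcal C$ has $nP_X(\mathcal C)\le2(N+1)\lambda$. We take $\varepsilon$ so small that $\varepsilon z\le1/4$ and $\varepsilon^2z^2nP_X(\mathcal C)\le1$. In the rest of this proof, expectations include the random patterns.

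*Step 3: expansion in $\varepsilon$.* Fix a cell $\mathcal C$ and a point $x$ in its cube $B_a$. Let $P_0$ be the law under which the labels in $\mathcal C$ are replaced by independent fair signs. Given the design and $\zeta$, the likelihood ratio of these labels with respect to $P_0$ is

$$
\prod_b\prod_{i:X_i\in B_b}(1+\varepsilon\zeta_bS_i).
$$

Expand the product and average over $\zeta$. If $n_{\mathcal C}$ is the number of training points in $\mathcal C$, the terms of degree at least two sum to at most $(\varepsilon z)^22^{n_{\mathcal C}}$ in absolute value. Also $\mathbb E2^{n_{\mathcal C}}\le e^{nP_X(\mathcal C)}$. Therefore

$$
\mathbb E[m(x)\operatorname{sg}\widehat m(x)]=\varepsilon^2n\sum_b\Sigma_{ab}\int_{B_b}\kappa(x,y)f(y)\,dy+O(\varepsilon^3), \tag{C.2}
$$

uniformly in $x$ and $j$, where $\kappa(x,y)=\mathbb E_0[S_1\operatorname{sg}\widehat m(x)\mid X_1=y]$.

Put $w_i=\phi(\|X_i-x\|/R_{k+1})$ and $Z=\sum_{i\ge2}w_iS_i$. Averaging over $S_1$ gives

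$$
\kappa(x,y)=P_0(-w_1<Z\le w_1\mid X_1=y)\in[0,1].
$$

*Step 4: a close point is almost always decisive.* Suppose $\|x-y\|\le\rho$. The probability that one of $X_2,\dots,X_n$ is within $2\rho$ of $x$ is at most $C\lambda$. If this does not happen and $\mathcal G$ holds, then $w_1\ge\phi(t_j)$, and (C.1) gives

$$
w_i/w_1\le u_i:=2\Big(\frac{\|X_i-x\|}{2\rho}\Big)^{-\gamma}1\{\|X_i-x\|\ge2\rho\}\qquad(i\ge2).
$$

Since $2\gamma>d$, we have $\mathbb E\sum_{i\ge2}u_i^2\le C\lambda$.

Given the design, the signs have mean zero. Two distinct signs are uncorrelated unless they lie in the same cell, and then their covariance is at most $\varepsilon^2z^2$ in absolute value. Use $2u_iu_{i'}\le u_i^2+u_{i'}^2$ and $\varepsilon^2z^2nP_X(\mathcal C)\le1$. The second moment of $Z/w_1$ on the event above is then at most $2\,\mathbb E\sum_{i\ge2}u_i^2$. Chebyshev's inequality yields

$$
1-\kappa(x,y)\le C_1\lambda+o(1). \tag{C.3}
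$$

*Step 5: a distant point is not.* Suppose $\|x-y\|\ge(N-1)\ell_0$. Take $N=1+\lceil C_2\lambda^{-1/d}\rceil$ with $C_2$ large. Then, with probability at least $7/8$, one of $X_2,\dots,X_n$ is within $(N-1)\ell_0$ of $x$. Its weight satisfies $w_i\ge w_1$.

Given the design, the patterns and the other labels, at most one value of $S_i$ puts $Z$ in $(-w_1,w_1]$. Each value has conditional probability at most $5/8$. Hence

$$
\kappa(x,y)\le3/4. \tag{C.4}
$$

*Step 6: conclusion.* Let $\kappa_{ab}$ be the $P_X\otimes P_X$ average of $\kappa$ over $B_a\times B_b$. By (C.3) and (C.4),

$$
\sum_{a,b}\Sigma_{ab}\kappa_{ab}=-\sum_{a,b}\Sigma_{ab}(1-\kappa_{ab})\le2N^2\{C_1\lambda+o(1)\}-\tfrac12 .
$$

Since $N^2\lambda=O(\lambda^{1-2/d})$ and $d\ge3$, this is at most $-1/4$ for small $\lambda$ and large $j$.

Within a cell, $P_X(B_a)=(1+o(1))P_X(B_0)$, and $nP_X(B_0)\ge\lambda(2\sqrt d)^{-d}$. The integral of (C.2) over $\mathcal C$ with respect to $P_X$ is thus at most $\{-c\varepsilon^2+O(\varepsilon^3)\}P_X(\mathcal C)$, where $c>0$ does not depend on $\varepsilon$ or $j$.

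Fix $\varepsilon$ small and sum over the cells. The average of $1-2\,\mathrm{Err}$ over the patterns stays below a negative constant. So does its value for some realization, and $\phi$ is not safe. ∎

### C.3 Part (c)

*Step 1: Kato's inequality survives truncation.* Put $G=L^dG_s(L\,\cdot)$, $D=(1-\chi)G$ and $z=1-\int D$, so that $K=(G-D)/z$. The function $D$ is a Schwartz function. It tends to zero in $L^1$ as $L\to\infty$, together with all its derivatives.

Let $A$ be the Fourier multiplier with symbol $1/\widetilde G$. It is the composition of $1-L^{-2}\Delta$ with convolution by the probability measure whose transform is $(1+\|\xi\|^2/L^2)^{-(2-s)/2}$. Thus $\|Ae\|_1\le\|e\|_1+\|\Delta e\|_1$ for $L\ge1$. In particular, $\|AD\|_1$ and $\|A^2D\|_1$ tend to zero as $L\to\infty$.

For large $L$, the series $b=A^2D*\sum_{j\ge0}(AD)^{*j}$ converges in $L^1$, and

$$
1/\widetilde K=z\,(1/\widetilde G+\widetilde b). \tag{C.5}
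$$

Choose $L_0$ so that $1-z+\|b\|_1\le\epsilon$ for $L\ge L_0$, and fix such an $L$.

If $\mu\in L^1$ and $V=K*\mu$, then (C.5) gives $V=G*(\mu/z-b*V)$. By Lemma A.3, for every continuous nondecreasing $\Psi$ with $|\Psi|\le1$,

$$
\int\mu\,\Psi(V)\ge\int V\Psi(V)-\epsilon\|V\|_1. \tag{C.6}
$$

Also by (C.5), every compactly supported $C^2$ function $e$ can be written as

$$
e=K*\mu_e,\qquad \mu_e=z(Ae+b*e),\qquad\|\mu_e\|_1\le2\|e\|_1+\|\Delta e\|_1. \tag{C.7}
$$

*Step 2: normal approximation.* The variable $p=P_X(B(x,R_{k+1}(x)))$ has the $\mathrm{Beta}(k+1,n-k)$ law for every $x$. With $\pi_p(x)=\mathbb E[\operatorname{sg}\widehat m(x)\mid p]$, we therefore have

$$
1-2\,\mathrm{Err}=\mathbb E_p\int f\,m\,\pi_p .
$$

Choose $\delta_n\to0$ such that $|np/k-1|\le\delta_n$ with probability tending to one. From now on, every $o(1)$ is uniform over such $p$, over $m$, and over $x$ in a fixed compact subset of $\Omega$. Define $r_p(x)$ by $P_X(B(x,r_p(x)))=p$. Then $r_p(x)/h(x)\to1$.

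Given $p$, the $k$ nearest neighbors in random order are i.i.d. from $P_X$ restricted to this ball [4]. Their positions $U_i$, rescaled to the unit ball, have density $(1+o(1))/v_d$. The prediction is the sign of a sum of $k$ i.i.d. variables $Z_i$, each equal to $K(U_i)$ times a label sign. Their mean is

$$
\mathbb EZ_1=\frac{r_p(x)^d}{p}\,\big(K_{r_p(x)}*(fm)\big)(x).
$$

For a truncation level $T=T_k$, put $\sigma^2=v_d^{-1}\int_{K\le T}K^2$. We can arrange that

$$
k\,|\{K>T\}|\to0,\qquad\frac{\sqrt k}{\sigma}\int_{K>T}K\to0,\qquad\frac T{\sigma\sqrt k}\to0,\qquad \frac{\sqrt k}\sigma\to\infty. \tag{C.8}
$$

If $s>d/2$, then $K\in L^q$ for some $q>2$, and $T=k^a$ with $1/q<a<1/2$ works. If $s=d/2$, then $|\{K>T\}|\asymp T^{-2}$, $\int_{K>T}K\asymp T^{-1}$ and $\sigma^2\asymp\log T$. In that case $T=\sqrt k(\log k)^{1/4}$ works.

Let $Z_i'=Z_i1\{|Z_i|\le T\}$. By (C.8), no term is truncated with probability $1-o(1)$, and $\sqrt k\,|\mathbb EZ_1-\mathbb EZ_1'|/\sigma\to0$. Moreover, $\mathbb EZ_1'^2=(1+o(1))\sigma^2$. We claim that

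$$
\pi_p(x)=2\Phi\big(\sqrt k\,\mathbb EZ_1/\sigma\big)-1+o(1), \tag{C.9}
$$

where $\Phi$ is the standard normal distribution function.

If $|\mathbb EZ_1'|\ge k^{-1/4}\sigma$, both sides are $\operatorname{sg}(\mathbb EZ_1')+o(1)$, by Chebyshev's inequality. Otherwise $\operatorname{Var}Z_1'=(1+o(1))\sigma^2$, and the Berry–Esseen error is $O(T/(\sigma\sqrt k))=o(1)$. Here and below we use $\sup_v|\Phi(av)-\Phi(v)|\to0$ as $a\to1$.

*Step 3: regularity of the bandwidth.* The radius $r=r_p(x)$ solves

$$
r\Big\{\int_{\|u\|<1}f(x+ru)\,du\Big\}^{1/d}=p^{1/d}.
$$

The left side is $C^2$ in $(x,r)$, with positive $r$-derivative at $r=0$. By the implicit function theorem, $r_p(x)$ is a $C^2$ function of $(x,p^{1/d})$ that vanishes at $p=0$. Its first two $x$-derivatives therefore tend to zero, uniformly on compact subsets of $\Omega$.

Fix a large $N$ and tile $\mathbb R^d$ by cubes of side $Np^{1/d}$. Let $Q$ be one of these cubes that meets $\Omega_0$, with center $x_0$. Use the coordinates $x=x_0+r_p(x_0)y$. Then $Q$ becomes a cube $Q'$ whose side is comparable to $N$, with constants depending on $\Omega_0$. Put

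$$
r(y)=\frac{r_p(x)}{r_p(x_0)},\qquad \nu(y)=\frac{f(x)m(x)1_Q(x)}{f(x_0)}.
$$

We have $r\to1$ in $C^2(Q')$, and $|\nu|\le2$ for large $n$.

*Step 4: absorbing the bandwidth.* Let $J=(s-d)K-u\cdot\nabla K$, so that $\partial_t(t^sK_t)=t^{s-1}J_t$. The same expression with $G$ in place of $K$ has transform

$$
s\widetilde G+\xi\cdot\nabla\widetilde G=s(1+\|\xi\|^2/L^2)^{-(s+2)/2}.
$$

So $J$ is a multiple of a dilation of $G_{s+2}$, plus a Schwartz function. By (3.1) and $\|\nabla^ig_\tau\|_1=C_i\tau^{-i/2}$, the derivatives of $G_{s+2}$ up to order two are integrable. The same is then true of $J$, which also has compact support.

It follows that

$$
H(y,t):=t^s(K_t*\nu)(y)-(K*\nu)(y)=\int_1^t\tau^{s-1}(J_\tau*\nu)(y)\,d\tau
$$

is $C^2$ on $\mathbb R^d\times[1/2,2]$, with derivatives up to order two bounded uniformly in $\nu$. Furthermore, $H$, $\nabla_yH$ and $\nabla_y^2H$ are $O(|t-1|)$.

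Let $Q''$ consist of the points of $Q'$ at distance at least $2$ from its boundary. Take a smooth cutoff $\vartheta$ with uniformly bounded derivatives, supported in $Q'$ and equal to $1$ on $Q''$. By the chain rule, $e(y)=\vartheta(y)H(y,r(y))$ tends to zero in $C^2$. By (C.7),

$$
V:=K*\nu+e=K*(\nu+\mu_e),\qquad\|\mu_e\|_1\to0.
$$

Since $K$ is supported in the unit ball, for $y\in Q''$ we have

$$
V(y)=r(y)^s\,\big(K_{r_p(x)}*(fm)\big)(x)/f(x_0).
$$

Thus $\mathbb EZ_1=(1+o(1))V(y)/v_d$, where the error is multiplicative. Put $\Psi(v)=2\Phi(\sqrt k\,v/(v_d\sigma))-1$. By (C.9), for $y\in Q''$,

$$
\pi_p(x)=\Psi(V(y))+o(1),\qquad V(y)=(K_{h(x)}*m)(x)+o(1). \tag{C.10}
$$

*Step 5: conclusion.* Since $\sqrt k/\sigma\to\infty$, we have $\sup_v\{|v|-v\Psi(v)\}\to0$. For fixed $N$, the support of $V$ has bounded volume. Applying (C.6) to $\mu=\nu+\mu_e$ gives

$$
\int\nu\,\Psi(V)\ge(1-\epsilon)\|V\|_1-o(1).
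$$

The set $Q'\setminus Q''$ occupies a fraction $O(1/N)$ of $Q'$. By (C.10), in the original coordinates,

$$
\int_Qf\,m\,\pi_p\ge(1-\epsilon)\int_Qf(x)\,|(K_{h(x)}*m)(x)|\,dx-\{O(1/N)+o(1)\}P_X(Q).
$$

Sum over the cubes that meet $\Omega_0$, average over $p$, and apply Lemma A.1. Let $n\to\infty$, then $N\to\infty$, then $P_X(\Omega_0)\to1$. This gives $1-2\,\mathrm{Err}\ge(1-\epsilon)\mathbb E|\widehat m(X)|-o(1)$ uniformly in $m$, which is (3.2). ∎

## Appendix D. Proofs of Theorem 4.1 and Corollary 4.3

After rescaling $\Psi$, a profile is conservative exactly when $\mathbb E[(m(X)-\widehat m(X))\Psi(\widehat m(X))]\ge-o(1)$, uniformly in $m$ and in the test functions $\Psi$.

*Sufficiency.* Since $\Psi$ is bounded and Lipschitz, Lemma A.1 allows us to replace $\widehat m$ by $F$. Lemma A.3 with $\mu=m1_Q$, together with (A.2), gives

$$
\int_Q(m-F_Q)\Psi(F_Q)\ge-\int_{Q^c}|F_Q|=-o(|Q|).
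$$

Multiply by the value of $f$ at the center of $Q$, and sum over the cubes that meet $\Omega_0$.

*Necessity.* Let $\phi$ be conservative. By Lemma A.2 and scaling,

$$
\langle(M-K*M)\,\Psi(K*M)\rangle\ge0 \tag{D.1}
$$

for every bounded periodic $M$ and every bounded, Lipschitz, nondecreasing $\Psi$. Letting $\Psi$ approach the sign function verifies the hypothesis of Lemma A.4. This proves the assertion about interpolation, and it shows that $\widetilde K>0$.

The function $\psi=1/\widetilde K-1$ is thus continuous and even, with $\psi(0)=0$. Let $\mathcal L$ be the multiplier with symbol $\psi$. For a real periodic trigonometric polynomial $V$, apply (D.1) to $M=V+\mathcal LV$. This gives $\langle\mathcal LV\cdot\Psi(V)\rangle\ge0$.

Suppose that $V$ has a unique maximum on the torus, at $0$. Take $\Psi(v)=\min\{1,(v-V(0)+\delta)_+\}$ and let $\delta\to0$. The support of $\Psi(V)$ shrinks to $0$, so $\mathcal LV(0)\ge0$.

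Now let $\xi_j\in(2\pi/\Lambda)\mathbb Z^d$ and $c_j\in\mathbb C$ with $\sum_jc_j=0$. For $a>0$, apply the last inequality to

$$
V(u)=-\Big|\sum_jc_je^{i\xi_j\cdot u}\Big|^2-a\sum_{l=1}^d\{1-\cos(2\pi u_l/\Lambda)\}.
$$

Letting $a\to0$ gives $\sum_{j,l}c_j\overline{c_l}\,\psi(\xi_j-\xi_l)\le0$. Since $\Lambda$ is arbitrary and $\psi$ is continuous, this holds for all $\xi_j\in\mathbb R^d$. By Schoenberg's theorem [16, 18], this inequality implies that $e^{-t\psi}$ is positive definite for every $t>0$. By Bochner's theorem, $\psi$ is a Lévy exponent. ∎

*Proof of Corollary 4.3.* Let $\Psi(p)$ be $(p-1/2)/\delta$ clipped to $[-1,1]$. Then $\delta\Psi$ is an admissible test function, and

$$
\tfrac12-\mathrm{Err}_\delta=\mathbb E[(Y-\tfrac12)\Psi(\widehat\eta)]\ge\mathbb E[(\widehat\eta-\tfrac12)\Psi(\widehat\eta)]-\frac{\mathrm{OC}}\delta\ge\tfrac12-\mathrm{Rep}-\delta-\frac{\mathrm{OC}}\delta .
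$$

The second inequality of the corollary follows from Jensen's inequality and $|\mathbb E\widehat\eta(X)-\mathbb EY|\le\mathrm{OC}$. ∎

## Appendix E. Proofs of Propositions 3.4 and 4.4

*Proof of Proposition 3.4.* Choose $q$ with $\max\{2,1+\beta\}<q<3$. Then $K\in L^q$. Fix $x\in\mathcal X$ and condition on $R_{k+1}$. The rescaled neighbors $U_i$ are i.i.d. with a uniformly bounded density, and $P(\|U_i\|\le1/2)\ge c$. Hence $\sum_iK(U_i)\ge c'k$ except with probability $e^{-c''k}$. By Jensen's inequality,

$$
\mathbb E\Big(\sum_iW_i^2\Big)^{q/2}\le Ck^{-q/2}\,\mathbb EK(U_1)^q+e^{-c''k}\le C'k^{-q/2}.
$$

Given the design, the noise part of $\widehat\eta(x)$ is sub-Gaussian with variance proxy at most $\sum_iW_i^2$. The bias is at most $CR_{k+1}^\alpha$, and $R_{k+1}^d\le Cp$ with $p\sim\mathrm{Beta}(k+1,n-k)$. Therefore

$$
\sup_{x\in\mathcal X}\mathbb E|\widehat\eta(x)-\eta(x)|^q\le Ca_n^q,\qquad a_n=k^{-1/2}+(k/n)^{\alpha/d}.
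$$

This gives the bound on the MSE. With $\Delta=|\eta(X)-1/2|$, Markov's inequality and the margin condition give

$$
\mathrm{Regret}\le2\,\mathbb E\big[\Delta\min\{1,C(a_n/\Delta)^q\}\big]\le C'\sum_{j\ge0}(2^ja_n)^{1+\beta}2^{-jq}=O(a_n^{1+\beta}).\qquad∎
$$

*Proof of Proposition 4.4.* Let $d\le3$ and $\widetilde K=1/(1+\psi)$. We may assume that $a=(2d)^{-1}\int\|u\|^2K$ is finite. Then $\psi(\xi)=a\|\xi\|^2+o(\|\xi\|^2)$ near zero. The square root of a real Lévy exponent is subadditive [16], so

$$
\psi(\xi)\le j^2\psi(\xi/j)\to a\|\xi\|^2\qquad(j\to\infty).
$$

By Plancherel's theorem and (3.1),

$$
\int K^2\ge a^{-d/2}\int G_2^2=a^{-d/2}G_4(0)=\frac{\Gamma(2-d/2)}{(4\pi a)^{d/2}}.
$$

Equality holds exactly when $\psi=a\|\xi\|^2$. Substituting into $\mathrm{PR}'$ gives the stated minimum.

For $d\ge4$, safe and conservative profiles both satisfy the hypothesis of Lemma A.4, so $\int K^2=\infty$. Apply the law of large numbers in the proof of Lemma A.1 to $\phi$ and to $\min\{\phi,T\}^2$. It gives

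$$
k\sum_iW_i^2\ge v_d\int\min\{K,T\}^2-o_P(1).
$$

Take expectations and let $T\to\infty$. ∎
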